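# Regret Bounds for Predictive Sampling via Csiszár's Sum Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Kuang, and Van Roy (2022) bound the Bayesian regret of predictive sampling in a non-stationary bandit by $\sqrt{2|\mathcal A|\sigma^2T\Delta}$, where $\Delta$ is the cumulative predictive information of the rewards. We give a short proof of this theorem with the same hypotheses and the same constant. The part specific to non-stationarity is to show that an agent's total information gain is at most $\Delta$. We observe that, after exchanging the order of a double sum, this is the data processing inequality. One change of measure per timestep completes the proof. The same argument yields their bounds for arbitrary agents, hidden Markov rewards, and modulated Bernoulli bandits.

## 1 Introduction

Predictive sampling (PS) is a variant of Thompson sampling for bandits whose rewards change over time. It draws an imagined future from the posterior and acts as though that future were certain. Liu, Kuang, and Van Roy (2022), henceforth LKV, introduced the algorithm. Their main guarantee, Theorem 4 of their paper, states that for conditionally $\sigma$-sub-Gaussian rewards,

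$$
\mathrm{Regret}_{\mathrm F}(T)\le\sqrt{2|\mathcal A|\sigma^2T\sum_{t=1}^T\Delta_t},
\qquad
\Delta_t=\mathbb I(R_{t+1:\infty};R_t\mid R_{1:t-1}).
$$

Why is this harder than the corresponding bound for Thompson sampling? Both analyses charge regret to information gained about a learning target. For a fixed target, the chain rule adds up the gains. The target of PS is the future $R_{t+1:\infty}$, which changes at every timestep. LKV handle this by tracking an auxiliary potential through a telescoping sum.

We count the gains differently. Each piece of information is acquired at some time $t$ and concerns the reward at some later time $s$. When the pieces are grouped by $s$, each group measures what the agent's history reveals about $R_s$, given the rewards after $s$. The history cannot reveal more than the full record $R_{1:s-1}$, and for the full record the groups add up to exactly $\sum_t\Delta_t$.

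The contributions are as follows.

1. We bound the total information gain by one exchange of sums and one use of data processing (Lemma 1). This replaces two separate telescoping arguments, those behind Theorem 3 and Lemma 1 of LKV.
2. We combine this with a one-step inequality in the style of Neu et al. (2022) (Lemma 2) to prove the PS bound in full (Theorem 2). The proof needs no potential, auxiliary optimal action, information ratio, or Cauchy–Schwarz inequality.

**Structure of the paper.** Section 2 credits earlier work, Section 3 illustrates the idea, and Section 4 fixes the model. Section 5 states the two lemmas and deduces the theorems. Appendix A lists the three textbook facts that we use, and Appendices B and C prove the lemmas. Appendix D treats the corollaries and is not needed for the main theorem.

## 2 Related Work

**Analyses of Predictive Sampling.** The proof in LKV has two parts. The first writes each information gain as a difference involving the potential $\mathbb I(R_{t+1:\infty};R_{1:t}\mid H_t)$, shifts the summation index, and estimates the resulting increments. The second follows Russo and Van Roy (2016). It introduces an optimal action, expands the information about that action over pairs of arms, and applies Cauchy–Schwarz. The later treatments we know of generalize this analysis (Liu et al., 2023) or follow it (Zhu et al., 2023). Min and Russo (2023) and Song et al. (2026) study other algorithms, with bounds in terms of the entropy of the optimal action sequence.

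**One-Step Bounds for Thompson Sampling.** Building on the decoupling argument of Zhang (2022), Neu et al. (2022) bound one-step regret for binary losses using an importance weight and convex duality. Gouverneur et al. (2023) obtain the sub-Gaussian constant $2|\mathcal A|\sigma^2$ by the method of Russo and Van Roy. The idea of our Lemma 2 is that of Neu et al. We apply it through the Donsker–Varadhan inequality for the joint law of target and observation, which gives the sub-Gaussian constant directly.

**Identities for Mutual Information.** The exchange of sums in (5) below is Csiszár's sum identity, a classical tool for converse theorems in network information theory (Csiszár and Körner, 1978; El Gamal and Kim, 2011). Its one-line proof is standard. What we add is its application to this regret bound, which we have not seen elsewhere. The quantity $\sum_{t\le T}\Delta_t$ is the dual total correlation (Han, 1978), or binding information (Abdallah and Plumbley, 2010), of $(R_1,\dots,R_T,R_{T+1:\infty})$. It is known to be monotone under coordinatewise maps (see Austin, 2018). Lemma 1 is a related statement that allows adaptive observations.

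## 3 Motivation

Two coin games show why the obvious shortcuts fail. In each, the agent inspects one of two fair coins per timestep. Write $O_t$ for its choice together with the outcome it sees.

Suppose first that both coins are tossed afresh at every timestep. Then every $\Delta_t$ is zero, yet the agent gains $T\ln2$ nats about $R_{1:\infty}$. So we cannot afford to enlarge the moving target to the fixed target $R_{1:\infty}$.

Suppose instead that the coins are tossed once and left on the table. Then $\Delta_1=2\ln2$ and $\Delta_2=0$, while an agent who inspects them in turn gains $\ln2$ at each of the two timesteps. So we cannot compare the gain at time $t$ with $\Delta_t$.

For any bandit and $T=2$, however, the chain rule gives the following table.

| | about $R_2$ | about $R_{3:\infty}$ | row sum |
|---|---|---|---|
| gained at $t=1$ | $\mathbb I(R_2;O_1\mid R_{3:\infty})$ | $\mathbb I(R_{3:\infty};O_1)$ | $\mathbb I(R_{2:\infty};O_1)$ |
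| gained at $t=2$ | | $\mathbb I(R_{3:\infty};O_2\mid O_1)$ | $\mathbb I(R_{3:\infty};O_2\mid O_1)$ |
| column sum | $\mathbb I(R_2;O_1\mid R_{3:\infty})$ | $\mathbb I(R_{3:\infty};O_1,O_2)$ | |

No column sum conditions on an observation. Replacing each $O_t$ by $R_t$ can therefore only increase the column sums, and it turns the row sums into $\Delta_1$ and $\Delta_2$. Lemma 1 is this table with $T$ rows.

## 4 Models and Definitions

We use the model of LKV. A bandit consists of a finite action set $\mathcal A$ and integrable random vectors $R_1,R_2,\dots\in\mathbb R^{\mathcal A}$ with an arbitrary joint law. At time $t$ the agent selects $A_t$ and records $O_t=(A_t,R_{t,A_t})$. Its history is $H_t=O_{1:t}$. Under a policy $\pi$,

$$
\mathbb P(A_t=a\mid H_{t-1},R_{1:\infty})=\pi(a\mid H_{t-1}). \tag{1}
$$

Multiplying these probabilities shows that the law of $H_t$ given $R_{1:\infty}$ depends only on $R_{1:t}$. That is,

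$$
H_t\perp R_{t+1:\infty}\mid R_{1:t}. \tag{2}
$$

At time $t$, given $H_{t-1}=h$, PS does the following.

1. It **samples** a sequence $f$ from $\mathbb P(R_{t+1:\infty}\in\cdot\mid H_{t-1}=h)$, using fresh randomness.
2. It **selects** an action maximizing $\mathbb E[R_{t,a}\mid H_{t-1}=h,\ R_{t+1:\infty}=f]$.

Ties may be broken by any measurable rule, including a randomized one.

We call the bandit *$\sigma$-sub-Gaussian* if, for all $t$ and $a$, almost surely

$$
\mathbb E\big[e^{u(R_{t,a}-\mathbb E[R_{t,a}\mid H_{t-1}])}\,\big|\,H_{t-1}\big]\le e^{u^2\sigma^2/2}\quad\text{for all }u\in\mathbb R,
$$

where the history is generated by PS. This is the hypothesis of LKV's Theorem 4.

All random variables take values in standard Borel spaces. Information is measured in nats, so our bounds also hold in bits. A bound with an infinite factor is read as $+\infty$.

## 5 Regret Analyses

### 5.1 Regret and Predictive Information

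**Definition 1 (Foresight Regret).** For a policy $\pi$, let

$$
r_t=\mathbb E\Big[\max_{a\in\mathcal A}\mathbb E[R_{t,a}\mid R_{t+1:\infty}]-R_{t,A_t}\Big],
\qquad
\mathrm{Regret}_{\mathrm F}(T;\pi)=\sum_{t=1}^Tr_t.
$$

We omit $\pi$ when the policy is PS.

**Definition 2 (Information Gain and Predictive Information).** Let

$$
g_t=\mathbb I(R_{t+1:\infty};O_t\mid H_{t-1}),
\qquad
\Delta_t=\mathbb I(R_{t+1:\infty};R_t\mid R_{1:t-1}).
$$

Thus $\Delta_t$ is the gain of an observer who sees every reward vector in full.

### 5.2 Regret Bounds for General Agents

The first lemma says that no causal observer of a process gains more in total than the observer who sees everything. It is proved in Appendix B.

**Lemma 1.** *Suppose that $Y_{1:t}\perp X_{t+1:\infty}\mid X_{1:t}$ for all $t\le T$. Then*

$$
\sum_{t=1}^T\mathbb I(X_{t+1:\infty};Y_t\mid Y_{1:t-1})\le\sum_{t=1}^T\mathbb I(X_{t+1:\infty};X_t\mid X_{1:t-1}).
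$$

By (2), we may take $X_t=R_t$ and $Y_t=O_t$. Hence every policy satisfies

$$
\sum_{t=1}^Tg_t\le\sum_{t=1}^T\Delta_t. \tag{3}
$$

This already gives LKV's bound for an arbitrary agent. Let $\Gamma_t^\pi=r_t^2/g_t$, with $0/0=0$ and $c/0=\infty$ for $c>0$.

**Theorem 1 (LKV, Theorem 3).** *For every bandit, policy $\pi$, and horizon $T$,*

$$
\mathrm{Regret}_{\mathrm F}(T;\pi)\le\sqrt{\sum_{t=1}^T\Gamma_t^\pi\sum_{t=1}^T\Delta_t}.
$$

*Proof.* We may assume that both sums are finite. Then $g_t<\infty$ by (3), and $r_t\le\sqrt{\Gamma_t^\pi g_t}$. Sum over $t$ and apply Cauchy–Schwarz and (3). ∎

### 5.3 Regret Bounds for PS

The second lemma compares the regret of PS with its information gain at a single timestep. It is proved in Appendix C.

**Lemma 2.** *In a $\sigma$-sub-Gaussian bandit, PS satisfies, for all $t$ and $\lambda>0$,*

$$
\lambda r_t\le g_t+\tfrac12\lambda^2\sigma^2|\mathcal A|.
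$$

This inequality is linear in $r_t$ and $g_t$, so it can be summed without passing through Theorem 1.

**Theorem 2 (Main Theorem; LKV, Theorem 4).** *In a $\sigma$-sub-Gaussian bandit, PS satisfies, for every horizon $T$,*

$$
\mathrm{Regret}_{\mathrm F}(T)\le\sqrt{2|\mathcal A|\sigma^2T\sum_{t=1}^T\Delta_t}.
$$

*Proof.* By Lemma 2 and (3),

$$
\mathrm{Regret}_{\mathrm F}(T)\le\frac1\lambda\sum_{t=1}^T\Delta_t+\frac\lambda2\sigma^2|\mathcal A|T.
$$

Take the infimum over $\lambda>0$. ∎

The linear form also avoids a question of sign. When $r_t\ge0$, Lemma 2 gives $\Gamma_t\le2|\mathcal A|\sigma^2$, which is the intermediate bound stated in LKV. When $r_t<0$, that bound can fail. For example, let $R_1=R_2$ be uniform on $\{(1,0),(0,1)\}$ and let all later rewards be zero. Then PS has $r_2=-1/2$ and $g_2=0$. The proof above covers such bandits without change.

### 5.4 Regret Bounds with Hidden States

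Lemma 1 applies a second time if we regard the rewards as observations of a hidden process. This recovers LKV's remaining upper bounds for PS. The proofs are in Appendix D.

**Corollary 1 (LKV, Lemma 1 and Corollary 1).** *Let $(S_t)$ be a Markov process. Suppose that, given $S_t$, the vector $R_t$ is independent of the collection of all other states and rewards. Then*

$$
\sum_{t=1}^T\Delta_t\le\mathbb I(S_2;S_1)+\sum_{t=2}^{T}\mathbb I(S_{t+1};S_t\mid S_{t-1}). \tag{4}
$$

*In particular, the right side of (4) may replace $\sum_t\Delta_t$ in Theorem 2.*

In a *modulated Bernoulli bandit*, the arms are independent. At each timestep, the mean $\theta_{t,a}$ is redrawn from its initial law with probability $q_a$ and is otherwise unchanged. Given the means, the rewards are independent Bernoulli variables. Write $\mathbb H(q)$ for the binary entropy.

**Corollary 2 (LKV, Theorem 5).** *In a modulated Bernoulli bandit, PS satisfies*

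$$
\mathrm{Regret}_{\mathrm F}(T)\le\sqrt{\tfrac12|\mathcal A|T\big[\mathbb I(\theta_2;\theta_1)+(T-1)\,\mathbb I(\theta_3;\theta_2\mid\theta_1)\big]},
$$

*where*

$$
\mathbb I(\theta_2;\theta_1)\le\sum_a(1-q_a)\mathbb H(\theta_{1,a}),
\qquad
\mathbb I(\theta_3;\theta_2\mid\theta_1)\le\sum_a\big[2\mathbb H(q_a)+q_a(1-q_a)\mathbb H(\theta_{1,a})\big].
$$

## 6 Concluding Remarks

The regret bound for PS consists of a one-step inequality of the kind familiar from stationary bandits, together with Csiszár's sum identity. The identity also explains why predictive information appears. It is the largest total gain available to a causal observer, and full feedback attains it. Since (3) uses nothing about the observations except (2), it holds for any causal feedback. For other feedback models, only the one-step inequality has to be supplied.

## Appendix A. Information-Theoretic Relations

The mutual information $\mathbb I(U;V)\in[0,\infty]$ is the KL divergence of the joint law from the product of the marginals. The conditional version $\mathbb I(U;V\mid Z)$ is the average of $\mathbb I(U;V\mid Z=z)$ over the law of $Z$. We use three standard facts (see Gray, 2011).

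**Chain rule.** $\mathbb I(U;V,V'\mid Z)=\mathbb I(U;V\mid Z)+\mathbb I(U;V'\mid V,Z)$, and likewise in the first argument.

**Data processing.** If $U\perp V'\mid(V,Z)$, then $\mathbb I(U;V'\mid Z)\le\mathbb I(U;V\mid Z)$.

**Donsker–Varadhan inequality.** Let $U'$ have the law of $U$ and be independent of $V$. If $\psi(U,V)$ is integrable and $\mathbb E\,e^{\psi(U',V)}\le1$, then $\mathbb E\,\psi(U,V)\le\mathbb I(U;V)$.

The last fact is an instance of Jensen's inequality. If $\mathbb I(U;V)<\infty$ and $L$ is the density of the joint law with respect to the product law, then $\mathbb E[\psi-\ln L]\le\ln\mathbb E[e^\psi/L]\le\ln\mathbb E\,e^{\psi(U',V)}\le0$.

## Appendix B. Total Information Gain: Proof of Lemma 1

Treat the tail $X_{T+1:\infty}$ as a single final variable $X_{T+1}$. Write $X_{<s}$ and $X_{>s}$ for the variables before and after index $s$, and similarly for $Y$. For any sequence $Y$,

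$$
\sum_{t=1}^T\mathbb I(X_{>t};Y_t\mid Y_{<t})
\overset{(a)}{=}\sum_{1\le t<s\le T+1}\mathbb I(X_s;Y_t\mid X_{>s},Y_{<t})
\overset{(b)}{=}\sum_{s=2}^{T+1}\mathbb I(X_s;Y_{<s}\mid X_{>s}). \tag{5}
$$

Here $(a)$ is the chain rule over $s$ in decreasing order, and $(b)$ is the chain rule over $t$ in increasing order.

The hypothesis at $t=s-1$ implies $X_s\perp Y_{<s}\mid(X_{<s},X_{>s})$. By data processing,

$$
\mathbb I(X_s;Y_{<s}\mid X_{>s})\le\mathbb I(X_s;X_{<s}\mid X_{>s}).
$$

So the right side of (5) can only increase when $Y$ is replaced by $X$. The same is then true of the left side. ∎

## Appendix C. One-Step Regret of PS: Proof of Lemma 2

Condition on $H_{t-1}=h$, and write $\mathbb E_h$ for the conditional expectation. Put $F=R_{t+1:\infty}$, $A=A_t$, and $\xi_a=R_{t,a}-\mathbb E_hR_{t,a}$. By (1), $A$ is independent of $(F,R_t)$.

Let $\phi_a(f)$ be the probability that PS selects $a$ when its sample is $f$. The sample has the law of $F$, so $A=a$ with probability $p_a=\mathbb E_h\phi_a(F)$. If $p_a=0$, then $\phi_a(F)=0$ almost surely, and we omit $a$ from the sums below. The bounded weight $W=\phi_A(F)/p_A$ satisfies

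$$
\mathbb E_h[W^2]\overset{(a)}{=}\sum_a\frac{\mathbb E_h[\phi_a(F)^2]}{p_a}\overset{(b)}{\le}|\mathcal A|,
$$

$$
\mathbb E_h[W\xi_A]\overset{(a)}{=}\sum_a\mathbb E_h[\phi_a(F)\xi_a]\overset{(c)}{=}\mathbb E_h\Big[\max_a\mathbb E_h[R_{t,a}\mid F]-R_{t,A}\Big]=:\rho(h).
$$

Step $(a)$ averages over $A$, and $(b)$ uses $\phi_a^2\le\phi_a$. Step $(c)$ holds because $\phi(F)$ is supported on the maximizers of $\mathbb E_h[R_{t,a}\mid F]$, and $\sum_ap_a\mathbb E_hR_{t,a}=\mathbb E_hR_{t,A}$.

Let $\psi(F,O_t)=\lambda W\xi_A-\frac12\lambda^2\sigma^2W^2$, and replace $F$ by an independent copy $F'$. Given $(F',A)$, the weight is then a constant and $\xi_A$ is centered and $\sigma$-sub-Gaussian. Hence $\mathbb E_h\,e^{\psi(F',O_t)}\le1$, and the Donsker–Varadhan inequality gives

$$
\lambda\rho(h)-\tfrac12\lambda^2\sigma^2|\mathcal A|\le\mathbb E_h\psi(F,O_t)\le\mathbb I(F;O_t\mid H_{t-1}=h).
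$$

Average over $h$. The right side becomes $g_t$. On the left, $\mathbb E\rho(H_{t-1})\ge r_t$, because $\mathbb E\max_a\mathbb E[R_{t,a}\mid H_{t-1},F]\ge\mathbb E\max_a\mathbb E[R_{t,a}\mid F]$ by Jensen's inequality. ∎

*Remark.* Since $\mathbb E_hW=1$ and $\mathbb E_h\xi_A=0$, the weight $W-1$ yields the same $\rho(h)$ and has second moment at most $|\mathcal A|-1$. Using it in place of $W$ improves $|\mathcal A|$ to $|\mathcal A|-1$ in Lemma 2 and Theorem 2.

## Appendix D. Hidden States: Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Given all the states, the reward vectors are independent, and the law of $R_t$ depends only on $S_t$. Hence $R_{t+1:\infty}\perp R_{1:t}\mid S_{t+1:\infty}$ and $R_{1:t}\perp S_{t+1:\infty}\mid S_{1:t}$. It follows that

$$
\sum_{t=1}^T\Delta_t
\overset{(a)}{\le}\sum_{t=1}^T\mathbb I(S_{t+1:\infty};R_t\mid R_{1:t-1})
\overset{(b)}{\le}\sum_{t=1}^T\mathbb I(S_{t+1:\infty};S_t\mid S_{1:t-1}),
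$$

where $(a)$ is data processing and $(b)$ is Lemma 1 with $X=S$ and $Y=R$. By the Markov property, the last sum equals the right side of (4) term by term. ∎

*Proof of Corollary 2.* Rewards in $[0,1]$ are $\frac12$-sub-Gaussian by Hoeffding's lemma, and the law of the chain $(\theta_t)$ is invariant under time shifts. Corollary 1 with $S_t=\theta_t$ therefore gives the regret bound.

Both information terms add over the independent arms, so fix one arm and drop its index. Let $B_t$ indicate a redraw at time $t$. Since $B_2$ is independent of $\theta_1$,

$$
\mathbb I(\theta_2;\theta_1)\le\mathbb I(\theta_2,B_2;\theta_1)=\mathbb I(\theta_2;\theta_1\mid B_2)=(1-q)\mathbb H(\theta_1).
$$

Adjoining $(B_2,B_3)$ in the same way gives

$$
\mathbb I(\theta_3;\theta_2\mid\theta_1)\le\mathbb H(B_2,B_3)+\mathbb I(\theta_3;\theta_2\mid\theta_1,B_2,B_3)=2\mathbb H(q)+q(1-q)\mathbb H(\theta_1).
$$

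For the last equality, only the event $\{B_2=1,B_3=0\}$ contributes to the conditional information. On that event, $\theta_3=\theta_2$ is a fresh draw from the initial law. ∎
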